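\documentclass[11pt]{article}
\usepackage{fullpage,times,parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\err}{\mathcal{L}_{0-1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Connect and Count: Sharp Error Rates for Contrastive\\ Pre-training in Unsupervised Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study spectral contrastive pre-training followed by a linear probe that is trained on a source domain and tested on unlabeled target domains.
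In a stochastic block model with $n$ points per class and domain, Shen et al.\ (2022) bounded the target error of this method by $O(1/n)$.
We show that the error is exponentially small, and we determine the exponent, including its leading constant, on sparse graphs.
It equals the information-theoretic optimum exactly when connectivity factors into a class term and a domain term.
Otherwise, reweighting the cross-domain positive pairs attains the optimum.
We also prove transfer for every feature dimension at least the number of class-domain pairs, under weaker connectivity assumptions, and show that intermediate dimensions can fail.
\end{abstract}

\section{Introduction}

In unsupervised domain adaptation (UDA), labels are available in one domain and predictions are needed in another.
A simple and competitive approach is to pre-train an encoder contrastively on all domains and then fit a classifier to the source labels.
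\citet{shen} explained its success with a stochastic block model (SBM) for the graph of positive pairs.
Their main theorem considers $r$ classes, two domains, $n$ points per class-domain pair, and exactly $r+1$ features.
It bounds the target error by $\mathrm{poly}(r)/(\eta^4\Delta^2n)$, where $\eta$ is the ridge penalty of the probe and $\Delta$ is a gap between connectivities.

This establishes consistency.
However, it does not tell us how accurate the method really is, whether another method could do better on the same graph, or what happens with more features.

In this paper, we show that the probe behaves like a vote.
It assigns a target point to the class in which the point has the most neighbors, counting neighbors in \emph{all} domains as though their labels were known.
The approximation holds even at the scale of large deviations.
As a result the error is at most $e^{-(1-\delta)J}$ for an explicit exponent $J$ that depends on neither $r$ nor $\eta$ (Theorem~\ref{thm:main}).
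In the setting of \citet{shen}, this replaces $1/(n\Delta^2)$ by $e^{-\Omega(n\Delta^2)}$ (Corollary~\ref{cor:shen}).

On sparse graphs we prove a matching lower bound, and we compare $J$ with the best exponent available to any algorithm (Theorem~\ref{thm:sharp}).
The two can be far apart: there are graphs on which contrastive pre-training makes about $n^{0.85}$ mistakes although perfect transfer is possible.
Changing one relative weight in the contrastive loss closes this gap.

Finally, we vary the feature dimension $k$.
With $m$ domains, every $k\ge rm$ transfers, even though the extra features are noise and there is no eigengap (Theorem~\ref{thm:over}).
Success is not monotone in $k$.
For two domains, each $k$ strictly between $r+1$ and $2r$ can give constant error under the connectivity assumptions of \citet{shen} (Proposition~\ref{prop:window}).

\section{Related work}

\paragraph{Contrastive pre-training under distribution shift.}
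The spectral contrastive loss and its connection to eigenvectors are due to \citet{haochen21}.
The model, its population spectrum, and the kernel formula for the probe are due to \citet{shen}.
The closest follow-up is \citet{haochen22}, who treat general graphs, drop the assumption on across-class connectivity within a domain, and allow large feature dimensions.
They use a different head, and they need weakly connected clusters and a large ratio between the two cross-domain connectivities.
Their bounds depend on expansion parameters, so on an SBM with fixed probabilities they do not tend to zero with $n$.
Our results are specific to the SBM, but they apply to the original probe, allow that ratio to approach one, and are sharp.
Recent guarantees for link-prediction pre-training \citep{chen26} and for regularization on the augmentation graph \citep{oberman} give polynomial rates without domain shift.

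\paragraph{Exponential rates for spectral clustering.}
Adjacency embeddings can cluster an SBM perfectly \citep{lyzinski}, down to the optimal threshold for two symmetric communities \citep{afwz}.
\citet{zhang} found the sharp exponent of $k$-means on a degree-trimmed embedding of the two-parameter SBM.
\citet{wang} found exact recovery thresholds for graph ridge regression in a semi-supervised model with node features.
These results do not describe a head that must extrapolate to communities with no labels.
In our problem the embedding also discards part of the population spectrum, and the population design matrix on the source can be singular.
We borrow the leave-one-out principle from \citet{afwz} and \citet{zhang}, and the Neumann expansion of eigenvectors from \citet{eldridge}.

\paragraph{Information-theoretic limits and edge weights.}
Optimal recovery in general SBMs is governed by the Chernoff--Hellinger divergence \citep{abbesandon,yun}, and optimal rates are reached by likelihood-based procedures \citep{gao,zhou}.
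Our benchmark exponent is this divergence, and our proof that it cannot be beaten adapts the swapping argument of \citet{abh}.
Weighting edge types before a spectral step is a known device for labeled and censored SBMs \citep{lelarge,dhara,gaudio}.
What we add is the exact exponent of the contrastive pipeline, and hence a description of when it meets the benchmark.

\section{Setup}

\subsection{Data and connectivity}

We use the multi-domain model of \citet{shen}.
There are $r\ge2$ classes and $m\ge2$ domains.
Each class-domain pair, or \emph{block}, has $n\ge2$ points, so the input set $\sX$ has $N=rmn$ points.
A point $x$ has class $y_x$ and domain $d_x$.
The source $\sS$ is domain $1$, and the other domains form the target.
Each unordered pair $\{x,x'\}$, with $x=x'$ allowed, is independently an edge with probability
\[
\begin{cases}
\rho & \text{same class, same domain},\\
\alpha & \text{same class, different domains},\\
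\beta & \text{different classes, same domain},\\
\gamma & \text{different classes, different domains}.
\end{cases}
\]
\textbf{Throughout, we assume $\alpha>\gamma$ and $\rho\ge\beta$}, and we write $p=\max\{\rho,\alpha\}$.
If $\alpha=\gamma$, permuting the target classes would leave the law of the graph unchanged, and transfer would be impossible.
\citet{shen} make the stronger assumption
\begin{equation}\label{eq:shen}
\rho>\max\{\alpha,\beta\},\qquad \Delta:=\min\{\alpha,\beta\}-\gamma>0.
\end{equation}

\subsection{Methods}

\paragraph{Pre-training.}
Let $A$ be the adjacency matrix with weight $\omega_0>0$ on edges within a domain and $\omega_1>0$ on edges across domains, scaled so that $\max\{\omega_0,\omega_1\}=1$.
The \emph{standard} method, studied by \citet{shen}, has $\omega=(1,1)$.
With $|E|=\sum_{x,x'}A_{xx'}$, the encoder $\widehat\phi:\sX\to\R^k$ is any minimizer of
\begin{equation}\label{eq:scl}
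-\frac{2}{|E|}\sum_{x,x'}A_{xx'}\,\phi(x)^\top\phi(x')+\frac1{N^2}\sum_{x,x'}\big(\phi(x)^\top\phi(x')\big)^2 .
\end{equation}

\paragraph{Linear probe.}
For $\eta>0$, the head $\widehat B\in\R^{r\times k}$ minimizes
\[
\frac1{|\sS|}\sum_{x\in\sS}\norm{B\widehat\phi(x)-(e_{y_x}-\one/r)}^2+\eta\norm{B}_F^2 .
\]
The prediction $\widehat f(x)$ is the index of a largest coordinate of $\widehat B\widehat\phi(x)$, and $\err(\widehat f)$ is the fraction of target points that are misclassified.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean or operator norm, and $t_+=\max\{t,0\}$.
In non-asymptotic statements, $C$ and the constants in $\lesssim$ are absolute.
In asymptotic statements they may depend on the quantities held fixed.

\section{Intuitions and Analysis}\label{sec:analysis}

\subsection{Population spectrum}

Let $\bar A=\E A$ and $(\tilde\rho,\tilde\beta,\tilde\alpha,\tilde\gamma)=(\omega_0\rho,\omega_0\beta,\omega_1\alpha,\omega_1\gamma)$.
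The range of $\bar A$ lies in the space $\sV$ of vectors that are constant on blocks.
Direct multiplication splits $\sV$ into four spaces of eigenvectors:
\[
\begin{array}{lll}
\text{vectors}&\text{eigenvalue}&\text{dimension}\\ \hline
\text{constants}&\lambda_a=n[\tilde\rho+(r-1)\tilde\beta+(m-1)(\tilde\alpha+(r-1)\tilde\gamma)]&1\\
\text{domain contrasts}&\lambda_b=n[\tilde\rho+(r-1)\tilde\beta-\tilde\alpha-(r-1)\tilde\gamma]&m-1\\
\text{class contrasts}&\lambda_c=n[\tilde\rho-\tilde\beta+(m-1)(\tilde\alpha-\tilde\gamma)]&r-1\\
\text{interactions}&\lambda_d=n[\tilde\rho-\tilde\beta-\tilde\alpha+\tilde\gamma]&(r-1)(m-1).
\end{array}
\]
Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $\bar A$.
We call the dimension $k$ \emph{separating}, with gap $\Gamma=\mu_k-\mu_{k+1}$, if
\[
\lambda_c\ge\mu_k>\mu_{k+1}\ge(\lambda_d)_+ .
\]
Such a dimension keeps the class contrasts and discards the interactions.

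A separating dimension always exists.
Take $k=r+m-1$ if $\lambda_b\ge(\lambda_c+(\lambda_d)_+)/2$, and $k=r$ otherwise. Then
\begin{equation}\label{eq:exists}
2\Gamma\ge\lambda_c-(\lambda_d)_+\ge n(m-1)\,\omega_1(\alpha-\gamma).
\end{equation}
For the standard method under \eqref{eq:shen}, we also have $\lambda_b-(\lambda_d)_+\ge n(r-1)(\beta-\gamma)$.
In that case $k=r+m-1$ is always separating, with $\Gamma\ge n\Delta$.

\subsection{Simple example}\label{sec:example}

Consider a classifier that knows the label of every point except $x$ and picks the class containing the most neighbors of $x$.
The correct class receives $n(\rho+(m-1)\alpha)$ votes on average, and each other class receives $n(\beta+(m-1)\gamma)$.
For Poisson counts, the chance that a given wrong class wins has exponent
\begin{equation}\label{eq:J}
J=n\Big(\sqrt{\rho+(m-1)\alpha}-\sqrt{\beta+(m-1)\gamma}\Big)^2 .
\end{equation}
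A likelihood ratio test would treat the votes from the domain of $x$ separately. Its exponent is
\begin{equation}\label{eq:I}
I=n\big(\sqrt\rho-\sqrt\beta\big)^2+n(m-1)\big(\sqrt\alpha-\sqrt\gamma\big)^2 .
\end{equation}
By Cauchy--Schwarz, $J\le I$, with equality if and only if $\rho\gamma=\alpha\beta$.
This is the case in which the edge probability is a class factor times a domain factor.

For instance, let $m=2$ and $(\rho,\beta,\alpha,\gamma)=(25,24,4,1)\cdot\frac{\log n}{n}$, which satisfies \eqref{eq:shen}.
Edges within a domain are plentiful but say little about the class, and they drown out the informative edges.
Here $J\approx0.148\log n$ and $I\approx1.010\log n$.
Theorem~\ref{thm:sharp} below shows that the standard method makes about $n^{0.85}$ mistakes, while the reweighted method makes none.

\subsection{The target error is exponentially small}

Our main result is that the probe attains the exponent of this vote without any target labels.

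\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property.
Consider the standard method with a separating dimension $k$, and let $\eta_0\in(0,1]$. Suppose that
\begin{equation}\label{eq:cond}
\Gamma^2\ge \frac{C_\delta\, m^3(Np+\log N)}{\eta_0}
\qquad\text{and}\qquad
\Gamma\ge\delta\sqrt m\,\min\{J,\log N\}.
\end{equation}
Then with probability at least $1-2N^{-3}-re^{-\delta J/2}$, simultaneously for all $\eta\ge\eta_0$,
\[
\err(\widehat f)\le e^{-(1-\delta)J}.
\]
In particular, on this event the target error is zero if $(1-\delta)J\ge\log N$.
\end{theorem}

The first condition asks that the eigengap exceed the noise in the graph.
The second holds whenever $\Gamma\ge\sqrt m\log N$.
Specializing to the earlier setting gives a direct comparison.

\begin{corollary}\label{cor:shen}
Assume \eqref{eq:shen}, and use the standard method with $k=r+m-1$ and any $\eta>0$.
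If $n\ge Crm^4/(\min\{1,\eta\}\Delta^2)$, then with probability at least $0.999$,
\[
\err(\widehat f)\le\exp\Big(-\frac{n\Delta^2}{16\rho}\Big).
\]
\end{corollary}

Since the error never exceeds one, the corollary gives the bound $Crm^4/(\eta\Delta^2n)$ for all $n$ and all $\eta\le1$.
It therefore contains Theorem~1 of \citet{shen}, with $\eta$ in place of $\eta^4$ and without their restriction $\eta<(\alpha-\gamma)/(8r\rho)$.

\paragraph{Proof sketch.}
An exact identity for ridge regression shows that the scores are close in Euclidean norm to their population values.
This alone gives only a polynomial rate.
However, the scores lie in the top eigenspace of $A$, so they expand as $\sum_{t\ge0}(A-\bar A)^tv_t$ with $v_t\in\sV$.
The first two terms give the vote, up to a small error.
We bound the other terms at a single point, in a moment whose order is comparable to $\min\{J,\log N\}$, by splitting each walk at its last visit to that point.
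A Chernoff bound for the vote finishes the argument.
The full proof is in Appendix~\ref{app:main}.

\subsection{When contrastive pre-training is optimal}

For matching lower bounds, we fix $r,m,\eta$, let $n\to\infty$, and consider the sparse regime
\begin{equation}\label{eq:regime}
p\to0,\qquad \min\{\beta,\gamma\}\gtrsim p,\qquad \rho-\beta\asymp\alpha-\gamma,\qquad \frac{n(\alpha-\gamma)}{\sqrt{np+\log n}}\to\infty .
\end{equation}
This includes logarithmic degrees, and it allows any degrees growing faster than $\sqrt{\log n}$.
The exponent of the weighted vote is
\[
J_\omega=n\max_{\theta\ge0}\Big\{\rho(1-e^{-\theta\omega_0})+\beta(1-e^{\theta\omega_0})+(m-1)\big[\alpha(1-e^{-\theta\omega_1})+\gamma(1-e^{\theta\omega_1})\big]\Big\}.
\]
We have $J_{(1,1)}=J$.
Maximizing the within-domain and across-domain terms separately shows that $J_\omega\le I$, with equality at
\[
\omega^\star\propto\big(\log(\rho/\beta),\ \log(\alpha/\gamma)\big).
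\]
Under \eqref{eq:regime}, both entries of $\omega^\star$ are bounded away from zero.

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:regime} and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\omega_0,\omega_1\gtrsim1$, and let $k$ be separating with $\Gamma\gtrsim n(\alpha-\gamma)$. Such a $k$ exists by \eqref{eq:exists}.
With probability tending to one, the number $M$ of target points misclassified by $\widehat f$ satisfies
\[
\big\lfloor ne^{-(1+\delta)J_\omega}\big\rfloor\le M\le ne^{-(1-\delta)J_\omega}.
\]
\item[(b)] Draw the target labels uniformly among those with $n$ points in each block.
Any estimator that sees the graph, the domains, the source labels and $(\rho,\alpha,\beta,\gamma)$ misclassifies at least $\lfloor ne^{-(1+\delta)I}\rfloor$ target points with probability tending to one.
\end{enumerate}
\end{theorem}

Thus the standard method has a sharp threshold for perfect transfer at $J=\log n$, while the information-theoretic threshold is $I=\log n$.
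Pre-training with weights $\omega^\star$ reaches the latter, and attains the optimal exponent below it.
It uses the same linear probe and needs no pseudo-labeling step.
The proof is in Appendix~\ref{app:sharp}.

\subsection{Larger feature dimensions}

Encoders often have many more features than there are class-domain pairs.
The next result covers all such dimensions at once, without assuming $\beta>\gamma$ or $\rho>\alpha$.

\begin{theorem}\label{thm:over}
Consider the standard method and let $\eta_0\in(0,1]$.
With probability at least $1-2N^{-3}$, the following hold simultaneously for all $k\ge rm$, all minimizers of \eqref{eq:scl}, and all $\eta\ge\eta_0$.
\begin{enumerate}
\item[(a)] $\displaystyle\err(\widehat f)\le \frac{C(Np+\log N)}{\eta_0\,n^2(\alpha-\gamma)^2}$.
\item[(b)] Let $\Delta'=\min\{\alpha-\gamma,\,|\rho-\beta-\alpha+\gamma|\}$.
If $\Delta'>0$ and $\sqrt n\,(\alpha-\gamma)\ge Crm\,(p/\Delta'+m/\eta_0)$, then $\err(\widehat f)=0$.
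\end{enumerate}
\end{theorem}

For fixed parameters with $\rho-\beta\ne\alpha-\gamma$ and large $n$, every $k\ge rm$ therefore transfers perfectly with high probability.
One might expect the dimensions between $r+m-1$ and $rm$ to work too.
However, they keep only a random part of the interaction space, and this can reorder the classes on the target.

\begin{prop}\label{prop:window}
Consider the standard method with $m=2$ and $r+1<k<2r$.
Fix $\eta>0$ and $\rho,\alpha,\beta,\gamma\in(0,1)$ satisfying \eqref{eq:shen} and $\rho-\beta\ge30(\alpha-\gamma)$. Then
\[
\liminf_{n\to\infty}\ \Pr\Big(\err(\widehat f)\ge\frac1{2r}\Big)>0 .
\]
\end{prop}

For two domains, this settles which dimensions $k\ge r+1$ are consistent for all parameters satisfying \eqref{eq:shen}.
They are exactly $k=r+1$ and $k\ge2r$.
The proofs are in Appendices~\ref{app:over} and~\ref{app:window}.

\section{Conclusion}

In the block model, contrastive pre-training lets a source-trained probe act as if it could count labeled neighbors in every domain.
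This gives exponentially small error.
It also exposes an inefficiency: all positive pairs count equally, although some are more informative than others.

Our analysis assumes balanced blocks and exact minimization of the contrastive loss, and the optimal weights require knowing $\rho/\beta$ and $\alpha/\gamma$.
We have not tested reweighting on real data.
The exact exponent for $k\ge rm$ remains open, as does perfect transfer at those dimensions when $\rho-\beta=\alpha-\gamma$.

\appendix
\section{Additional details for Section~\ref{sec:analysis}}

\subsection{A formula for the scores}

Write $\lambda=\lambda_c$ and $W=A-\bar A$.
We use the following result of \citet[Corollary 3.12 and Remark 3.13]{bvh}.
Suppose a symmetric $N\times N$ matrix has independent centered entries on and above the diagonal, each bounded by one in absolute value, and the variances in each row sum to at most $v$.
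Then its norm exceeds $C\sqrt v+t$ with probability at most $Ne^{-t^2/C}$.
Hence, for an absolute constant $C_0\ge1$,
\[
\sigma:=C_0\sqrt{Np+\log N},\qquad \sE:=\{\norm W\le\sigma\},\qquad \Pr(\sE)\ge1-N^{-3}.
\]

Let $F$ have rows $\widehat\phi(x)^\top$.
Up to an additive constant, \eqref{eq:scl} equals $N^{-2}\norm{FF^\top-N^2A/|E|}_F^2$.
By the positive semidefinite form of the Eckart--Young theorem, every minimizer satisfies
\[
FF^\top=\frac{N^2}{|E|}K,\qquad K=\sum_{i\le \min\{k,N\}}(\ell_i)_+\,u_iu_i^\top,
\]
for some orthonormal eigenbasis $(u_i)$ of $A$ with eigenvalues $\ell_1\ge\dots\ge\ell_N$.
Let $\Pi$ be the projection onto the range of $K$, so that $K=A\Pi=\Pi A$.
Let $P$ be the coordinate projection onto $\sS$, and put
\[
\xi=\frac{\eta|E|}{mN},\qquad T=KP(PKP+\xi\,\Id)^{-1}.
\]
Given $v\in\R^r$ with $v\perp\one$, define vectors in $\sV$ by
\[
Y(x)=v_{y_x},\qquad Y_\sS=PY,\qquad Z=mY_\sS-Y.
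\]
Then $\bar AY=\lambda Y$, $\bar AZ=\lambda_dZ$, $\norm Y=\sqrt{mn}\norm v$, and $\norm Z\le m\sqrt n\norm v$.
The dual form of ridge regression gives $v^\top\widehat B\widehat\phi(x)=(TY_\sS)(x)$.
The first lemma separates the effect of the regression from that of the kernel $K$.

\begin{lemma}\label{lem:ridge}
For $\nu\ge0$, let $h=(\lambda+(m-1)\nu+m\xi)\,TY_\sS$ and $\bar h=\lambda Y+\nu Z$. Then
\begin{equation}\label{eq:identity}
h=mKY_\sS-TP(mKY_\sS-\bar h).
\end{equation}
If $\sE$ holds, $\sigma\le\lambda_a/3$, and $\eta\ge\eta_0$ with $\eta_0\in(0,1]$, then
\[
\xi\ge\frac{2\eta_0\lambda_a}{3m},\qquad \norm{h-\bar h}\le2\sqrt{m/\eta_0}\;\norm{mKY_\sS-\bar h}.
\]
\end{lemma}

\begin{proof}
By the definition of $T$, we have $mKY_\sS=T(mPKY_\sS+m\xi Y_\sS)$.
Also $P\bar h=(\lambda+(m-1)\nu)Y_\sS$. Together these give \eqref{eq:identity}.
On $\sE$ we have $|E|=\one^\top A\one\ge N(\lambda_a-\sigma)$, which bounds $\xi$, and $\norm K\le4\lambda_a/3$.
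With $X=PK^{1/2}$ we can write $T=K^{1/2}X^\top(XX^\top+\xi\,\Id)^{-1}$.
Since $t/(t^2+\xi)\le1/(2\sqrt\xi)$, we get $\norm T^2\le\norm K/(4\xi)\le m/\eta_0$.
Finally, $h-\bar h=(\Id-TP)(mKY_\sS-\bar h)$.
\end{proof}

We add the superscript $cc'$ when $v=e_c-e_{c'}$.
A point $x$ of class $c$ is classified correctly if $h^{cc'}(x)>0$ for all $c'\ne c$, and incorrectly if $h^{cc'}(x)<0$ for some $c'$.
The corresponding vote margin is $(AY^{cc'})(x)$, which has mean $\lambda$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first need a Rosenthal-type inequality in which the coefficient of $q$ can be made small.
Trade-offs of this kind are classical \citep{pinelis}. We include a proof of the version we use.

\begin{lemma}\label{lem:row}
Let $\zeta_i$ be independent Bernoulli variables with means at most $p$, and let $g$ be a fixed vector. For $q\ge2$ and $\kappa\ge1$,
\[
\Big\lVert\sum_ig_i(\zeta_i-\E\zeta_i)\Big\rVert_{L^q}\lesssim e^\kappa\sqrt{qp}\,\norm g+(1+q/\kappa)\,p^{1/q}\norm g_q .
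\]
\end{lemma}

\begin{proof}
Assume $g\ne0$ and put $\tau=e\,p^{1/q}\norm g_q$.
Let $X$ be the part of the sum with $|g_i|\le\tau$.
For $|\theta|\le\kappa/\tau$, the inequality $e^u-1-u\le u^2e^{|u|}/2$ gives $\log\E e^{\theta X}\le\theta^2e^\kappa p\norm g^2/2$.
The usual moment bound for sub-exponential variables then gives $\norm X_{L^q}\lesssim e^{\kappa/2}\sqrt{qp}\norm g+q\tau/\kappa$.

Let $U=\{i:|g_i|>\tau\}$ and $H=\sum_{i\in U}\zeta_i$.
Then $p|U|\le e^{-q}$, so $\E(1+H)^{q-1}\le\E e^{qH}\le\exp(p|U|e^q)\le e$.
By H\"older's inequality and independence,
\[
\E\Big(\sum_{i\in U}|g_i|\zeta_i\Big)^q\le\sum_{i\in U}|g_i|^q\,\E[\zeta_iH^{q-1}]\le p\norm g_q^q\,\E(1+H)^{q-1}\le e\,p\norm g_q^q .
\]
Centering at most doubles the $L^q$ norm.
\end{proof}

The next lemma controls all powers of the noise at a single point. Define
\[
G_t(x)=\sup\big\{|(W^tv)(x)|:\ v\in\sV,\ \norm v\le\sqrt n\big\}.
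\]

\begin{lemma}\label{lem:powers}
Let $q\ge rm$, $\kappa\ge1$, and $D=C(e^\kappa\sigma+q/\kappa)$ with $C$ a large absolute constant. For all $x$ and $t\ge1$,
\[
\norm{G_t(x)\one_\sE}_{L^q}\lesssim(\sqrt{qnp}+q+D)\,D^{t-1}.
\]
\end{lemma}

\begin{proof}
Fix $v\in\sV$ with $\norm v\le\sqrt n$, so that $\norm v_\infty\le1$.
For $U\subseteq\sX$, let $W_U$ be $W$ with the rows and columns outside $U$ set to zero, and let $\sE_U=\{\norm{W_U}\le\sigma\}$. Put
\[
a_t=\max_{U}\max_{x\in U}\norm{(W_U^tv)(x)\one_{\sE_U}}_{L^q},\qquad\text{so that }a_0\le1 .
\]
Fix $x\in U$ and let $U'=U\setminus\{x\}$.
Splitting each walk from $x$ at its last visit to $x$ gives
\begin{equation}\label{eq:walk}
(W_U^tv)(x)=(W_U^t)_{xx}\,v(x)+\sum_{l=1}^t(W_U^{t-l})_{xx}\,b_l,
\qquad b_l=\sum_{x'\in U'}W_{xx'}\,(W_{U'}^{l-1}v)(x').
\end{equation}
Bernstein's inequality gives $\norm{b_1}_{L^q}\lesssim\sqrt{qnp}+q$.

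For $l\ge2$, let $g$ be the restriction of $\one_{\sE_{U'}}W_{U'}^{l-1}v$ to $U'$.
It is independent of row $x$ of $W$, and it satisfies $\norm g\le\sigma^{l-1}\sqrt n$ and $\E\norm g_q^q\le Na_{l-1}^q$.
We apply Lemma~\ref{lem:row} conditionally on $g$, absorbing the edge weights, which are at most one.
Since $\sE_U\subseteq\sE_{U'}$, this gives
\[
\norm{b_l\one_{\sE_U}}_{L^q}\lesssim e^\kappa\sqrt{qnp}\,\sigma^{l-1}+(1+q/\kappa)(Np)^{1/q}a_{l-1}.
\]
We claim that $(1+q/\kappa)(Np)^{1/q}\lesssim\sigma+q/\kappa$.
If $q\ge\log(Np)$, then $(Np)^{1/q}\le e$.
Otherwise $q(Np)^{1/q}\le2\sqrt{Np}$, because the left side is decreasing in $q$ on $[2,\log(Np)]$.

Thus there are $b\asymp\sqrt{qnp}+q$ and $D_1\asymp e^\kappa\sigma+q/\kappa$, with $D_1\ge e^\kappa\sigma$, such that
$\norm{b_l\one_{\sE_U}}_{L^q}\le bD_1^{l-1}+D_1a_{l-1}$ for all $l\ge1$.
On $\sE_U$ we have $|(W_U^j)_{xx}|\le D_1^j$, so \eqref{eq:walk} yields
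\[
\frac{a_t}{D_1^t}\le1+\frac{tb}{D_1}+\sum_{l=0}^{t-1}\frac{a_l}{D_1^l}.
\]
Since $t+(3^t-1)/2\le3^t$, induction gives $a_t\le(1+b/D_1)(3D_1)^t$.

Finally, the unit sphere of $\sV$ has a $1/2$-net of size at most $5^{rm}$.
Therefore $\norm{G_t(x)\one_\sE}_{L^q}\le2\cdot5^{rm/q}a_t\le10a_t$.
\end{proof}

We can now show that the probe is a vote.
The following lemma holds for arbitrary weights $\omega$.

\begin{lemma}\label{lem:vote}
For each $s\in(0,1)$ there is a constant $C_s$ with the following property.
Let $k$ be separating and $\eta_0\in(0,1]$, and suppose that
\[
\Gamma^2\ge\frac{C_sm^3\sigma^2}{\eta_0},\qquad rm\le q\le\frac1s\min\Big\{\frac{\lambda^2}{np},\frac\Gamma{\sqrt m}\Big\}.
\]
Define $h$ as in Lemma~\ref{lem:ridge} with $\nu=0$. Then for every $x$,
\[
\Pr\Big(\sE\ \text{ and }\ \sup_{\eta\ge\eta_0}\max_{c\ne c'}\big|h^{cc'}(x)-(AY^{cc'})(x)\big|>s\lambda\Big)\le e^{-q}.
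\]
\end{lemma}

\begin{proof}
Work on $\sE$, fix $c,c',\eta$, and drop the superscripts.
Write $\mu=\mu_k$ and $\mu'=\mu_{k+1}$, so that $\Gamma\le\mu\le\lambda\le\lambda_a$.
Let $\varepsilon=m^{3/2}\sigma/(\sqrt{\eta_0}\,\Gamma)$, which we can make as small as we wish by increasing $C_s$.
In particular, we may assume $\varepsilon\le1/4$, and hence $\sigma\le\Gamma/4$.
By Weyl's inequality, $\ell_k\ge\mu-\sigma>0$ and $\ell_{k+1}\le\mu'+\sigma$.
The pseudoinverse therefore satisfies $\norm{K^\dagger}\le2/\mu$.

\textbf{Step 1 (Euclidean bounds).}
We have $(A-\lambda\,\Id)Y=WY$. Also $\lambda/(\lambda-\mu')\le\mu/\Gamma$, because $\lambda\ge\mu$ and $\mu'\ge0$. Hence
\[
\norm{Y-\Pi Y}\le\frac{\sigma\norm Y}{\lambda-\mu'-\sigma}\le\frac{2\sigma\mu}{\lambda\Gamma}\norm Y,
\qquad
\norm{KY-\lambda Y}\le\norm{\Pi WY}+\lambda\norm{Y-\Pi Y}\le\frac{3\sigma\mu}\Gamma\norm Y .
\]
Similarly, $(A-\lambda_d\Id)Z=WZ$ and $\lambda_d\le\mu'$ give
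\[
\norm{KZ}\le\max_{i\le k}\frac{\ell_i}{\ell_i-\mu'}\,\sigma\norm Z\le\frac{2\sigma\mu}{\Gamma}\norm Z .
\]
Since $mY_\sS=Y+Z$, Lemma~\ref{lem:ridge} yields $\norm{h-\lambda Y}\lesssim\varepsilon\mu\sqrt n$.
Let $\psi=K^\dagger h$. From $\psi-Y=K^\dagger(h-KY)-(Y-\Pi Y)$ we get
\[
\norm{\psi-Y}\lesssim\varepsilon\sqrt n,\qquad\norm\psi\lesssim\sqrt{mn}.
\]

\textbf{Step 2 (Expansion).}
Every $g$ in the range of $K$ satisfies $g=\bar AK^\dagger g+WK^\dagger g$.
The vector $h$ lies in this range, and $\norm W\norm{K^\dagger}\le1/2$. Iterating gives
\[
h=\sum_{t\ge0}W^tv_t,\qquad v_t=\bar A(K^\dagger)^t\psi\in\sV .
\]
Substituting $\bar A=A-W$ gives $v_0=h-W\psi$ and $v_t=(K^\dagger)^{t-1}\psi-W(K^\dagger)^t\psi$ for $t\ge1$. By Step 1,
\[
\norm{v_0-\lambda Y}\lesssim\varepsilon\lambda\sqrt n,\qquad
\norm{v_1-Y}\lesssim\varepsilon\sqrt n,\qquad
\norm{v_t}\lesssim\sqrt{mn}\,(2/\Gamma)^{t-1}\quad(t\ge2).
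\]
Now $AY=\lambda Y+WY$, and $\norm v_\infty\le\norm v/\sqrt n$ for $v\in\sV$. Therefore
\[
|h(x)-(AY)(x)|\le R(x):=C\Big(\varepsilon\lambda+\varepsilon G_1(x)+\sqrt m\sum_{t\ge2}(2/\Gamma)^{t-1}G_t(x)\Big).
\]
The right side does not depend on $c$, $c'$ or $\eta$.

\textbf{Step 3 (Moments).}
Take $D$ from Lemma~\ref{lem:powers} and put $\tau=e^\kappa\varepsilon+1/(s\kappa)$.
The upper bound on $q$ gives $\sqrt m\,D/\Gamma\lesssim\tau$.
If $\tau$ is below a small absolute constant, then $D\le\Gamma/4$ and $\sqrt{qnp}+q+D\lesssim\lambda/s$.
Summing the geometric series gives
\[
\norm{R(x)\one_\sE}_{L^q}\lesssim\varepsilon\lambda+\frac\lambda s\Big(\varepsilon+\frac{\sqrt m\,D}\Gamma\Big)\lesssim\frac{\tau\lambda}s .
\]
Choose $\kappa$ to be a large multiple of $s^{-3}$, and then choose $C_s$ so that $e^\kappa\varepsilon$ is a small multiple of $s^2$.
Then $\norm{R(x)\one_\sE}_{L^q}\le s\lambda/e$, and Markov's inequality completes the proof.
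\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $p_+=\rho+(m-1)\alpha$ and $p_-=\beta+(m-1)\gamma$.
Then $\lambda=n(p_+-p_-)$ and $p\le p_+\le mp$, so
\begin{equation}\label{eq:Jbounds}
\frac{\lambda^2}{4nmp}\le J\le\frac{\lambda^2}{np}.
\end{equation}
Let $u=8/\delta$, $s=u^{-2}$, and $q=\max\{rm,\min\{J,4\log N\}\}$.
We check the hypotheses of Lemma~\ref{lem:vote}.
Since $\Gamma\le\lambda\le nmp$, the first condition in \eqref{eq:cond} gives $\lambda^2/(np)\ge rm$ and $\Gamma\ge rm^3$ when $C_\delta\ge1$.
With \eqref{eq:Jbounds} and the second condition, this gives $q\le\lambda^2/(np)$ and $q\le4\Gamma/(\delta\sqrt m)$.
So the lemma applies for large $C_\delta$.

Let $V$ be the vote margin of a point against a fixed wrong class. For $\theta\ge0$,
\[
\log\Pr(V\le s\lambda)\le\theta s\lambda+np_+(e^{-\theta}-1)+np_-(e^\theta-1).
\]
If $p_+\le u^2p_-$, take $e^\theta=\sqrt{p_+/p_-}$.
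Then $\theta\lambda\le(e^\theta-1)\lambda=(e^\theta+1)J\le2uJ$, so the right side is at most $-(1-2/u)J$.
Otherwise take $e^\theta=u$.
The right side is then at most $-(1-3/u)np_+\le-(1-3/u)J$.
In both cases $\Pr(V\le s\lambda)\le e^{-(1-\delta/2)J}$.

Let $L=\sup_{\eta\ge\eta_0}\err(\widehat f)$.
At a misclassified point, either some vote margin is at most $s\lambda$ or the approximation in Lemma~\ref{lem:vote} fails. Hence
\[
\E[L\one_\sE]\le(r-1)e^{-(1-\delta/2)J}+e^{-q}.
\]
If $L>e^{-(1-\delta)J}$, then also $L\ge1/N$.
By Markov's inequality, this event has probability at most
\[
N^{-3}+(r-1)e^{-\delta J/2}+e^{-q}\min\{e^{(1-\delta)J},N\}\le2N^{-3}+re^{-\delta J/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shen}]
Take $\delta=1/2$ and $\eta_0=\min\{1,\eta\}$.
We have $\Gamma^2\ge n^2\Delta^2\ge Cm^3N/\eta_0$, which implies both conditions in \eqref{eq:cond}.
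Since $p=\rho$ and $\lambda\ge n(m-1)\Delta$, \eqref{eq:Jbounds} gives $J\ge n\Delta^2/(8\rho)\ge Cr$.
Also $N\ge C$, so the failure probability is below $0.001$ for large $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Assume \eqref{eq:regime} and $\omega_0,\omega_1\gtrsim1$.
Then $\lambda\asymp n(\alpha-\gamma)\lesssim np$, $\sigma=o(\lambda)$, and $I\asymp\lambda^2/(np)\to\infty$.
We start with two-sided estimates for the weighted vote.

\begin{lemma}\label{lem:tails}
We have $J_\omega\asymp I$.
Fix $\delta\in(0,1)$, a block of class $c$, and $c'\ne c$. For $x$ in the block, let $V_x=(AY^{cc'})(x)$.
For every sufficiently small fixed $s>0$ and all large $n$,
\[
\Pr(V_x\le s\lambda)\le e^{-(1-\delta/2)J_\omega},\qquad \pi:=\Pr(V_x\le-s\lambda)\ge e^{-(1+\delta/2)J_\omega}.
\]
If $n\pi\to\infty$, then with probability tending to one at least $n\pi/2$ points of the block have $V_x\le-s\lambda$.
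\end{lemma}

\begin{proof}
Write $V_x=\sum_{j\le2mn}a_j\zeta_j$, where the $\zeta_j$ are independent Bernoulli variables with means $p_j\asymp p$.
We have $|a_j|\asymp1$, and half of the $a_j$ are negative. Let
\[
\Lambda(\theta)=\log\E e^{-\theta V_x},\qquad\Lambda_0(\theta)=\sum_jp_j(e^{-\theta a_j}-1),
\]
so that $J_\omega=-\min_{\theta\ge0}\Lambda_0(\theta)$.
Both functions vanish at zero and have derivative $-\lambda$ there.
On any fixed interval $[0,\Theta]$, for large $n$,
\[
\Lambda_0-O(np^2\theta^2)\le\Lambda\le\Lambda_0,\qquad c_0np\le\Lambda'',\Lambda_0''\le O(np).
\]
The constant $c_0>0$ comes from the terms with $a_j<0$ and does not depend on $\Theta$.
Hence $\Lambda_0$ is minimized at some $\theta\asymp\lambda/(np)=O(1)$, and $J_\omega\asymp\lambda^2/(np)\asymp I$.
Chernoff's bound at this $\theta$ gives $\Pr(V_x\le s\lambda)\le e^{-J_\omega+O(sI)}$.

For the lower bound, there is likewise a $\theta=O(\lambda/(np))$ with $\Lambda'(\theta)=2s\lambda$.
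Under the law tilted by $e^{-\theta V_x}$, the variable $V_x$ has mean $-2s\lambda$ and variance $O(np)=o(\lambda^2)$.
So it lies in $[-3s\lambda,-s\lambda]$ with tilted probability at least $1/2$, and
\[
\pi\ge\tfrac12\exp(\Lambda(\theta)-3s\theta\lambda)\ge\tfrac12\exp\big(-J_\omega-O((s+p)I)\big).
\]
Both tail bounds follow for small $s$.

For distinct $x,x'$ in the block, $V_x$ and $V_{x'}$ are independent given $A_{xx'}$, and both are increasing in $A_{xx'}$.
The probability that both are at most $-s\lambda$ is thus at most $\pi^2/(1-p)^2$.
The number of such points has variance at most $n\pi+O(p)(n\pi)^2$, and Chebyshev's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Take $s$ from Lemma~\ref{lem:tails}.
Since $I\asymp\lambda^2/(np)\lesssim\lambda\lesssim\Gamma$, Lemma~\ref{lem:vote} applies for large $n$ with $q=3I$ and a small enough fixed tolerance $s'\le s/2$.
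Call $x$ exceptional if some score at $x$ differs from the corresponding vote by more than $s'\lambda$.
By Markov's inequality, with probability tending to one there are at most $ne^{-2I}$ exceptional points.

Every other misclassified point has a vote margin at most $s\lambda$.
The expected number of points with such a margin is at most $Nre^{-(1-\delta/2)J_\omega}=o(ne^{-(1-\delta)J_\omega})$.
Since $J_\omega\le I$, the upper bound follows from Markov's inequality.

For the lower bound, we may restrict to those $n$ with $ne^{-(1+\delta)J_\omega}\ge1$. Along them, $n\pi\to\infty$.
In a fixed target block, every non-exceptional point with $V_x\le-s\lambda$ is misclassified.
With probability tending to one, therefore,
\[
M\ge\tfrac12ne^{-(1+\delta/2)J_\omega}-ne^{-2I}\ge ne^{-(1+\delta)J_\omega}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Let $L=\lfloor ne^{-(1+\delta)I}\rfloor$, and restrict to those $n$ with $L\ge1$.
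For this proof, define $A$ using the weights
\[
\omega\propto\Big(\log\frac{\rho(1-\beta)}{\beta(1-\rho)},\ \log\frac{\alpha(1-\gamma)}{\gamma(1-\alpha)}\Big),
\]
which are bounded away from zero by \eqref{eq:regime}.
All balanced labelings have the same number of pairs of each type.
So, up to a term that does not depend on the labeling, the log-likelihood is a positive multiple of $\sum_c\one_c^\top A\one_c$, where $\one_c$ is the indicator of class $c$.
Among labelings that differ only in classes $1$ and $2$, it is an increasing function of $Y^\top AY$, where $Y=\one_1-\one_2$.

Let $Y$ come from the true labeling, and put $j=\lceil Le^{\delta I/2}/2\rceil$.
We apply Lemma~\ref{lem:tails} to classes $1$ and $2$ in domain $2$, using $J_\omega\le I$.
With probability tending to one, $\sE$ holds and each of the two blocks contains $j$ points whose vote margin against the other class is at most $-s\lambda$.

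Choose subsets $U_1,U_2$ of equal size from these two sets, and let $\chi=\one_{U_1}-\one_{U_2}$.
Swapping their labels keeps the labeling balanced and replaces $Y$ by $Y-2\chi$.
We have $\chi^\top\bar A\chi=2|U_1|^2\omega_0(\rho-\beta)\ge0$, so for large $n$,
\[
(Y-2\chi)^\top A(Y-2\chi)-Y^\top AY=-4\chi^\top AY+4\chi^\top A\chi\ge4(s\lambda-\sigma)\norm\chi^2\ge0 .
\]
Thus at least $\sum_i\binom ji^2\ge2^j$ labelings are at least as likely as the truth.
The truth then has posterior probability at most $2^{-j}$.

At most $(eNr/L)^L$ labelings lie within Hamming distance $L$ of any estimate.
Condition on the observations and on the estimator's randomness.
The probability that the truth lies in this ball and has posterior probability at most $2^{-j}$ is at most
\[
(eNr/L)^L\,2^{-j}\le\exp\Big(L\big[O(I)-\tfrac{\log2}2e^{\delta I/2}\big]\Big)\to0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:over}}\label{app:over}

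Work on $\sE$, let $k\ge rm$, and use Lemma~\ref{lem:ridge} with $\nu=(\lambda_d)_+$.
On the target, $Z=-Y$ and so $\bar h=(\lambda-\nu)Y$.
By \eqref{eq:exists}, $\lambda-\nu\ge mn(\alpha-\gamma)/2$.

Since $\bar A$ has rank at most $rm$, Weyl's inequality gives $\ell_i\le\sigma$ for $i>rm$.
So $K$ is within $\sigma$ of $A_+=\sum_i(\ell_i)_+u_iu_i^\top$ in operator norm.
If $\bar Az=\theta z$, then $|(\ell_i)_+-\theta_+|\le|\ell_i-\theta|$ implies $\norm{A_+z-\theta_+z}\le\norm{Wz}\le\sigma\norm z$.
Applying this to $Y$ and $Z$ gives
\begin{equation}\label{eq:overl2}
\norm{mKY_\sS-\bar h}\le2\sigma(\norm Y+\norm Z)\le4m\sigma\sqrt n\,\norm v .
\end{equation}

\paragraph{Part (a).}
We may assume $\sigma\le\lambda_a/3$, since $\lambda_a\ge n(\alpha-\gamma)$ makes the bound trivial otherwise.
Let $h_c$ and $\bar h_c$ correspond to $v=e_c-\one/r$.
Lemma~\ref{lem:ridge} and \eqref{eq:overl2} give $\sum_c\norm{h_c-\bar h_c}^2\lesssim rm^3n\sigma^2/\eta_0$.
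At a misclassified target point of class $c$, some $c'\ne c$ has $h_{c'}(x)\ge h_c(x)$, whereas $\bar h_c(x)-\bar h_{c'}(x)=\lambda-\nu$.
Each such point contributes at least $(\lambda-\nu)^2/2$ to the sum.
Dividing the resulting count by the $(m-1)rn$ target points proves (a).

\paragraph{Part (b).}
Since $\Delta'\le\alpha-\gamma\le p$, the hypothesis implies
\[
np\ge n\Delta'\ge C\sqrt N,\qquad n(\alpha-\gamma)^2/p\ge C\sqrt N .
\]
For large $C$, it follows that $\sigma^2\lesssim Np$ and that $\lambda_a,\lambda,|\lambda_d|\ge n\Delta'\ge3\sigma$.

Take $v=e_c-e_{c'}$.
Let $\bar\psi=Y+Z$ if $\lambda_d>0$, and $\bar\psi=Y$ otherwise, so that $\bar A\bar\psi=\bar h$.
The eigenvalues of $A$ are positive on the range of $\Pi$ and at most $\sigma$ on its orthogonal complement.
So if $\bar Az=\theta z$ with $|\theta|\ge3\sigma$, then $\norm{\Pi z-\one_{\{\theta>0\}}z}\le2\sigma\norm z/|\theta|$.
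This gives $\norm{m\Pi Y_\sS-\bar\psi}\lesssim m\sigma\sqrt n/(n\Delta')$.

For every $x$, we have $\norm{Ae_x}\le p\sqrt N+\sigma\le2\sigma$ and $\norm{T^\top e_x}\le\norm{Ke_x}/\xi\le2\sigma/\xi$.
Also $\xi\gtrsim\eta_0np/m$, because $\lambda_a\ge np$.
By \eqref{eq:identity}, \eqref{eq:overl2} and $K=A\Pi$,
\[
\norm{h-A\bar\psi}_\infty\lesssim m\sigma^2\sqrt n\Big(\frac1{n\Delta'}+\frac m{\eta_0np}\Big)\lesssim m\cdot rm\sqrt n\Big(\frac p{\Delta'}+\frac m{\eta_0}\Big).
\]
For large $C$, the hypothesis makes the left side smaller than $mn(\alpha-\gamma)/4$.

The vector $\bar\psi$ is deterministic and does not depend on $k$ or $\eta$.
It satisfies $\norm{\bar\psi}_\infty\le m$ and $\norm{\bar\psi}^2\le2m^2n$.
By Bernstein's inequality, for an absolute $c_0>0$,
\[
\Pr\big(|(W\bar\psi)(x)|\ge mn(\alpha-\gamma)/4\big)\le2e^{-c_0n(\alpha-\gamma)^2/p}\le2e^{-c_0C\sqrt N}.
\]
A union bound over $x,c,c'$ costs at most $N^{-3}$.
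On the remaining event, $\norm{h-\bar h}_\infty<\lambda-\nu$ for all $c,c',k,\eta$, so every target point is classified correctly. \qed

\subsection{Proof of Proposition~\ref{prop:window}}\label{app:window}

We first find a subspace of interactions that causes errors when the encoder keeps it.
We then show that the encoder keeps approximately this subspace with probability bounded away from zero.
Constants may depend on $r,\eta,\rho,\alpha,\beta,\gamma$, but not on the parameter $t$ introduced below.

Let $j=k-r-1\in[1,r-2]$.
The assumptions give $0<\lambda_d<\min\{\lambda_a,\lambda_b,\lambda_c\}$, with both gaps of order $n$.
Let $P_d$ be the projection onto the interaction space.
The map $v\mapsto Z$ is a multiple of an isometry from $\one^\perp\subset\R^r$ onto this space.

\textbf{Step 1 (A bad subspace).}
Let $w=(1,2,-3,0,\dots,0)/\sqrt{14}$.
Let $R=ww^\top+R'$, where $R'$ is an orthogonal projection of rank $r-2-j$ whose range is orthogonal to $\one$, $e_1$ and $w$.
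Let $Q\preceq P_d$ be the rank-$j$ projection that corresponds to $\Id-R$ on $\one^\perp$.
Define $\bar T$ in the same way as $T$, using $\bar K=\bar A-\lambda_d(P_d-Q)$ and $\bar\xi=\eta\lambda_a/2$.

The block values of $\bar KY_\sS$ are $\frac12(\lambda v\pm\lambda_d(\Id-R)v)$, with the plus sign on the source and the minus sign on the target.
So the target block values of $\bar TY_\sS$ are
\[
\big(aR+b(\Id-R)\big)v,\qquad a=\frac\lambda{\lambda+2\bar\xi},\qquad b=\frac{\lambda-\lambda_d}{\lambda+\lambda_d+2\bar\xi}.
\]
The numbers $a,b$ do not depend on $n$, and $b/a\le(\lambda-\lambda_d)/\lambda\le2/31$.
For $v=e_1-e_2$ we have $(Rv)_1=-1/14$.
Hence $\bar TY_\sS$ equals the negative constant $(15b-a)/14$ on the target block of class $1$.

\textbf{Step 2 (Planting it).}
For a constant $t$, let $\Pr_t$ be the law with edge probabilities $\bar A+tQ$.
This is well defined for large $n$, since the entries of $Q$ are $O(1/n)$.
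Put $W_t=A-\bar A-tQ$.
For fixed unit vectors $z,z'$, the variance of $z^\top W_tz'$ is at most one.
So with $\Pr_t$-probability at least $1/2$, both $\norm{P_dW_tP_d}\le C$ and $\norm{W_t}\le C\sqrt n$.
Work on this event, with $n$ large relative to $t$.

By Weyl's inequality, $|\ell_i-\lambda_d|\lesssim\sqrt n$ for $r+2\le i\le2r$.
The gaps of order $n$ then give $\norm{u_i-P_du_i}\lesssim n^{-1/2}$.
Applying $P_d$ to $Au_i=\ell_iu_i$ yields
\[
\norm{(tQ-(\ell_i-\lambda_d)\Id)P_du_i}=\norm{P_dW_tu_i}\lesssim1 .
\]
If $\ell_i-\lambda_d\ge t/2$, then $u_i$ is within $O(1/t)$ of the range of $Q$.
Otherwise it is within $O(1/t)$ of the range of $P_d-Q$.
For large $t$, orthonormality allows at most $j$ vectors of the first kind and at most $r-1-j$ of the second.
Both counts are therefore exact, and the encoder discards precisely the vectors of the second kind.

The rank-$2r$ truncation of $A$ is within $O(\sqrt n)$ of $\bar A$, so $\norm{K-\bar K}\lesssim n/t$.
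Also $|\xi-\bar\xi|\lesssim\sqrt n$.
The matrix $T$ is a Lipschitz function of $(K/n,\xi/n)$ when $K/n$ is bounded and positive semidefinite and $\xi/n$ is bounded away from zero.
Hence $\norm{TY_\sS-\bar TY_\sS}\lesssim\sqrt n/t$.
Fix $t$ large enough.
By Step 1, at least $n/2$ target points of class $1$ are then misclassified.
So the event $\mathcal F=\{\err(\widehat f)\ge1/(2r)\}$ has $\Pr_t(\mathcal F)\ge1/2$.

\textbf{Step 3 (Change of measure).}
Under the original law,
\[
\E\Big(\frac{d\Pr_t}{d\Pr}\Big)^2=\prod_{\{x,x'\}}\Big(1+\frac{t^2Q_{xx'}^2}{\bar A_{xx'}(1-\bar A_{xx'})}\Big)\le e^{Ct^2\norm Q_F^2}=e^{Ct^2j}.
\]
By Cauchy--Schwarz, $\Pr(\mathcal F)\ge\frac14e^{-Ct^2j}$ for all large $n$. \qed

\end{document}
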